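# THE MEMORY NEEDED FOR ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite communicating Markov chain with unknown transition probabilities is to be controlled so as to minimize a long-run average cost under $K$ average-cost constraints. We ask how many memory states a randomized, time-invariant controller needs in order to come within $\epsilon$ of the optimal cost and of every constraint.

We show that $O(\epsilon^{-1}\log^{K+2}(1/\epsilon))$ states suffice, uniformly over all feasible models with a given bound on the mean passage times. Neither strict feasibility nor uniqueness of the optimum is needed. In an explicit example, order $1/\epsilon$ states are necessary, so the optimal exponent is one for every $K$. In the same example, merely storing an $\epsilon$-optimal stationary policy takes order $\epsilon^{-K}$ states.

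We also show that a single sequence of $M$-state controllers can make the loss at every fixed feasible model decay at any prescribed subexponential rate in $M$. An exponential rate is in general impossible.

The main tool is a small automaton which tosses coins and samples from a nearly optimal solution of a Linear Program, however ill-conditioned.

Keywords: Constrained Markov chains, adaptive control, finite memory, time sharing, Bernoulli factories.

## INTRODUCTION

Altman and Shwartz [1] construct optimal adaptive policies for constrained Markov chains from three ingredients. Probing yields estimates, a Linear Program turns the estimates into target frequencies, and time sharing realizes these frequencies. Since the solution of the Linear Program is discontinuous in its coefficients, they assume strict feasibility and uniqueness. Their policies keep growing counts for both the estimates and the frequencies.

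Below we ask how much of this information must be kept if an error $\epsilon$ is tolerated. An optimal policy may randomize in $K$ states, with probabilities that vary continuously with the unknown model. One therefore expects to need at least $K\log_2(1/\epsilon)$ bits. This is correct for a controller that stores the policy (Theorem 5.3(iii)). However, time sharing only requires an occasional *sample* from the solution of the Linear Program, and sampling turns out to be much cheaper than storing.

For fixed state and action spaces and fixed $K$, we show that
$$\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$$
bits suffice for all feasible models with a given bound on passage times (Theorem 5.1). The leading term cannot be improved (Theorem 5.3(i)). We also determine the best rate of convergence attainable at all fixed feasible communicating models (Theorems 5.2 and 5.3(ii)).

The difficulty is again the ill-conditioning of the Linear Program. An optimal basis is identified by the signs of determinants, and a counter of length about $1/\gamma$ detects the sign of a quantity of size $\gamma$. But a matrix of order $n$ at distance $\epsilon$ from singularity may have determinant $\epsilon^n$. We avoid the resulting $\epsilon^{-n}$ states by performing Gaussian elimination inside the automaton. Each elimination step uses a counter whose length is the ratio of two successive scales, so the product of the lengths telescopes.

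Our memory model is that of Hellman and Cover [6]. It was applied to the two-armed bandit in [3] and to the estimation of a probability by Leighton and Rivest [10]; see the survey [2]. These works have no constraints. Křetínský, Pérez and Raskin [8] obtain nearly optimal finite-memory policies for unknown chains with a single average payoff, by storing an empirical model. Lehrer and Solan [9] approach a convex set with finite automata in a known game, whereas our target, the optimal cost, is unknown and discontinuous in the model. Learning methods for constrained problems keep empirical transition probabilities [16] or one virtual queue per constraint [13]. We know of no earlier memory bound for the constrained adaptive problem whose exponent is independent of $K$.

Our sampler is a Bernoulli factory. Mossel and Peres [12] showed that finite automata simulate rational functions of a coin's bias, and [11] treats several variables. Sampling from unknown weights or from polytopes appears in [5,14], and the gambler's ruin is used for amplification in [7]. We borrow these elementary devices, the perturbation argument of [15], and the method of [10] for lower bounds. The new steps are the bound for determinants (Proposition 3.4) and its use for Linear Programs.

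Section 1 gives the model, and Section 2 reduces the control problem to coin tossing. Section 3 develops arithmetic with coins, which Section 4 applies to the Linear Program. The memory bounds are collected in Section 5.

## 1. MODEL AND ASSUMPTIONS.

The state space $\mathbf X$ and action space $\mathbf A$ are finite, and the transition probabilities $P_{xay}$ are unknown. The costs $c,d^1,\dots,d^K$ and the thresholds $V_1,\dots,V_K$ are known and take values in $[0,1]$, with $K\ge1$. For a policy $u$ and initial state $x$, let
$$C_x(u)=\limsup_{t\to\infty}\frac1tE^u_x\sum_{s=1}^tc(X_s,A_s),$$
and define $D^k_x(u)$ in the same way from $d^k$. We use two assumptions.

**B1($H$):** If actions are drawn independently and uniformly, the mean passage time from any state to any state (the return time, if they coincide) is at most $H$.

**B2:** There are $u$ and $x$ with $D^k_x(u)\le V_k$ for all $k$.

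B1($H$) holds for some $H$ exactly when the chain is communicating. This is weaker than the recurrence assumption A1 of [1]. Let $C^*(P)$ be the infimum of $C_x(u)$ over all pairs as in B2. The *loss* of a policy is
$$\Delta(u,P)=\max_x\max\{0,\ C_x(u)-C^*(P),\ D^1_x(u)-V_1,\dots,D^K_x(u)-V_K\}.$$
Thus $u$ is compared with the optimum of the true model.

An *$M$-state controller* has a memory with at most $M$ values and a fixed initial value. With memory $m$ in state $x$, it draws an action $a$ from a law $q(\cdot\mid m,x)$. After observing the next state $y$, it draws the next memory value from a law depending on $(m,x,a,y)$. These laws do not depend on time. As in [6], they may involve arbitrary real probabilities, and only memory values are counted.

Unless stated otherwise, constants in $O(\cdot)$ depend only on $|\mathbf X|$, $|\mathbf A|$ and $K$.

## 2. TIME SHARING AND PROBING

### 2.1 Episodes and the Linear Program.

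A *type* is a pair $j=(g,x)$, where $g$ is a stationary deterministic policy and $x$ is a state. Number the types $1,\dots,l$, and fix $\beta\in(0,1)$. An *episode* of type $j$ has two parts:

1. Uniformly random actions are used until a transition leads to $x$.
2. The policy $g$ is used, and after each step the episode ends with probability $\beta$.

Put $\phi_0=c$ and $\phi_k=d^k-V_k$ for $k\ge1$, and define
$$\theta^\beta_{kj}=\beta\sum_{t\ge1}(1-\beta)^{t-1}E^g_x\,\phi_k(X_t,A_t).$$
This is the mean of $\phi_k$ at the last step of the episode. It is also $\beta$ times the mean total of $\phi_k$ over the second part. For fixed $P$ it is a bounded rational function of $\beta$. Hence it has a limit $\theta^0_{kj}$ as $\beta\to0$, and $\theta^\beta=\theta^0+O(\beta)$ with a constant depending on $P$.

Let $\Theta$ be the set of $(K+1)\times l$ arrays with entries in $[-1,1]$. For $\theta\in\Theta$, with rows $\theta_0,\dots,\theta_K$, consider

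**LP($\theta$):** minimize $\theta_0\cdot z$ over probability vectors $z$, subject to $\theta_k\cdot z\le0$ for $1\le k\le K$.

When this is feasible, denote its value by $v(\theta)$ and put
$$e(z,\theta)=\max\{\theta_0\cdot z-v(\theta),\ \theta_1\cdot z,\dots,\theta_K\cdot z\}.$$
On probability vectors, $e(\cdot,\theta)$ is convex, at most $2$, and 1-Lipschitz in the $\ell_1$ norm.

**Lemma 2.1:** *For every $u$ and $x$ there is a probability vector $z$ such that, for all $\beta\in[0,1)$, $\theta^\beta_0\cdot z\le C_x(u)$ and $\theta^\beta_k\cdot z\le D^k_x(u)-V_k$ for $k\ge1$. In particular, under B2, LP($\theta^\beta$) is feasible and $v(\theta^\beta)\le C^*(P)$.*

**Proof:** We follow the classical decomposition [4]. Let $\mu$ be a limit point of the expected state-action frequencies. Then $\mu\cdot c\le C_x(u)$, $\mu\cdot d^k\le D^k_x(u)$, and
$$\sum_a\mu(y,a)=\sum_{y',a}\mu(y',a)P_{y'ay}\qquad\text{for all }y.$$
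At each state charged by $\mu$ choose an action charged by $\mu$, and extend this choice to a policy $g$. By the balance equations, the charged states form a closed set under $g$. So $g$ has an invariant law $\pi$ whose state-action law is supported inside the support of $\mu$. Subtract the largest possible multiple of this law from $\mu$ and repeat. The support shrinks each time, so $\mu$ is a mixture of such laws.

For each of them, invariance gives $\sum_y\pi(y)\theta^\beta_{k,(g,y)}=\sum_y\pi(y)\phi_k(y,g(y))$ for every $\beta$. Mixing the vectors $\pi$ yields $z$. $\square$

### 2.2 Probing with coins.

For $\theta\in\Theta$, *coin* $(k,j)$ shows heads with probability $(2+\theta_{kj})/4$, and tosses are independent. An *automaton* has finitely many states, one of them initial, and finitely many exits. In each state it tosses a prescribed coin. It then moves to a state or an exit, according to a law depending only on the current state and the outcome. We require that it exits almost surely for every $\theta$. Its *size* is the number of states.

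A *sampler* is an automaton with exits $1,\dots,l$, and $z(\theta)$ denotes the law of its exit. Its mean number of tosses is continuous on the compact set $\Theta$, so it is bounded by some $\bar n\ge1$.

**Algorithm 2.2:**

1. Put the sampler in its initial state.
2. Whenever it calls for coin $(k,j)$, play an episode of type $j$. If the last state and action of the episode are $(y,a)$, report heads with probability $(2+\phi_k(y,a))/4$. Continue until the sampler exits, say at $i$.
3. Play episodes of type $i$. After each one, return to step 1 with probability $\beta/\bar n$.

The memory holds a state or exit of the sampler, and one bit for the part of the episode. A sampler of size $s$ thus gives a controller $u$ with $2(s+l)$ states.

**Lemma 2.3:** *Assume B1($H$), and put $\theta=\theta^\beta$. Under Algorithm 2.2, from any initial state, the time average of each $\phi_k$ converges almost surely to a limit within $6\beta H$ of $\theta_k\cdot z(\theta)$. The expected averages satisfy the same bound.*

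**Proof:** The second part of an episode starts from a prescribed state. Hence the reports in step 2 are independent tosses of the required coins, and $i$ has law $z=z(\theta)$.

Call one pass through steps 1–3 a round, and condition on the past at its start. The second parts of the episodes in step 3 have mean total length $\tau=\bar n/\beta^2$. The mean total of $\phi_k$ over them is $\tau\,\theta_k\cdot z$. The mean number of other steps is at most
$$\bar n(H+1/\beta)+\bar nH/\beta\le3\beta H\tau .$$
So the sum of $\phi_k-\theta_k\cdot z$ over a round has mean at most $6\beta H\tau$ in modulus, while the mean length of a round is finite and at least $\tau$.

The states at which rounds begin form a finite Markov chain. The strong law for Markov renewal processes gives the first claim, and bounded convergence gives the second. $\square$

It remains to build a small sampler for which $e(z(\theta),\theta)$ is small.

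## 3. ARITHMETIC WITH COINS

### 3.1 Positive functions.

Let $F:\Theta\to(0,\infty)$. Its *size* $s(F)$ is the least size of an automaton with exits "yes" and "no" such that $\Pr(\text{yes})/\Pr(\text{no})=F(\theta)$ for all $\theta$. Write $S_\nu(F)=1+F+\dots+F^{\nu-1}$.

**Lemma 3.1:**

*(i) Positive constants and the functions $2\pm\theta_{kj}$ have size 1, and $s(1/F)=s(F)$.*

*(ii) Both $F+G$ and $FG$ have size at most $s(F)+2s(G)$. Hence a sum or product of any number of functions has size at most twice their total size, and $s(S_\nu(F))\le4\nu s(F)$.*

*(iii) Given $F_1,\dots,F_l$, there is a sampler of size $O(\sum_js(F_j))$ with exit law $F_j/\sum_iF_i$.*

**Proof:** (i) Constants are immediate, and $1/F$ is obtained by exchanging the exits. For $2+\theta_{kj}$, exit "no" with probability $1/5$; otherwise exit "yes" on heads and repeat on tails. For $2-\theta_{kj}$, exchange heads and tails.

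(ii) Run the automaton for $F$, and then one of two copies of the automaton for $G$, according to the first answer. For $FG$, report the common answer if the two agree, and restart otherwise. For $F+G$, report "yes" if exactly one answer is "yes", report "no" if neither is, and restart otherwise. Longer sums and products follow by induction, with the accumulated expression as the first argument. For $S_\nu$, use $S_{\nu+1}=S_\nu F+1$.

(iii) For $j=1,\dots,l-1$ in turn, run the automaton for $F_j/(F_{j+1}+\dots+F_l)$, and exit at $j$ on "yes". If all answers are "no", exit at $l$. $\square$

### 3.2 Subtraction.

A *representation* of a real function $f$ is a pair of positive functions $f^+,f^-$ with $f=f^+-f^-$ everywhere on $\Theta$. Its *size* is $s(f^+)+s(f^-)$, and its *width* is the function $w=f^++f^-$. We call $f^-$ its negative part.

Sums and products are represented by expanding and collecting terms of like sign. The widths then add and multiply, respectively. The size is at most a constant times the total size of the operands. Negation exchanges the two parts.

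The next lemma, an algebraic form of the gambler's ruin, reduces the width without introducing any error.

**Lemma 3.2 (sharpening):** *Given a representation of $f$ of size $s$ and width $w$, and an integer $\nu\ge1$, put*
$$\tilde f^+=\frac{f^+}{S_\nu(f^-/f^+)},\qquad\tilde f^-=\frac{f^-}{S_\nu(f^+/f^-)} .$$
*This is a representation of $f$ of size $O(\nu s)$ and width at most $|f|+w/\nu$. At any point where $f\ge\gamma w$ with $\gamma>0$,*
$$\tilde f^-/\tilde f^+\le e^{-\gamma\nu}.\tag{3.1}$$

**Proof:** With $\Sigma=\sum_{i=0}^{\nu-1}(f^+)^{\nu-1-i}(f^-)^i$ we have $\tilde f^\pm=(f^\pm)^\nu/\Sigma$. The difference is therefore $f$. The size bound follows from Lemma 3.1.

Since $S_\nu(F)\ge\nu$ for $F\ge1$, the smaller new part is at most $\min(f^+,f^-)/\nu\le w/(2\nu)$. The new width equals $|f|$ plus twice the smaller part. Finally, $f^-/f^+=(w-f)/(w+f)\le1-\gamma$, which gives (3.1). $\square$

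We call this *sharpening to order $\nu$*. A second operation combines representations that are accurate in different regions.

**Lemma 3.3 (merging):** *Let $(f_i^+,f_i^-)$, $1\le i\le N$, be representations of the same $f$. Then $f$ has a representation with $f^-\le N\min_if_i^-$, whose size is at most an absolute constant times their total size.*

**Proof:** Average the representations with weights proportional to $1/f_i^-$:
$$f^+=\frac{\sum_if_i^+/f_i^-}{\sum_i1/f_i^-},\qquad f^-=\frac N{\sum_i1/f_i^-}.$$
The size bound follows from Lemma 3.1(ii). $\square$

### 3.3 Determinants.

Let $\sigma_{\min}$ denote the smallest singular value. The point of the next result is that $R$ appears to the first power for every $n$.

**Proposition 3.4:** *Let $G$ be an $n\times n$ matrix of functions whose entries have representations of size at most $s$. Let $0<\sigma\le W$ and $0<\eta\le1/2$, and put $R=W/\sigma$ and $L=\log(2R/\eta)$. Call $\theta$ regular if, at $\theta$,*

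* *all entries have width at most $W$,*
* *$\sigma_{\min}(G)\ge\sigma$, and*
* *$\det G>0$.*

*Then $\det G$ has a representation of size $O(sRL^n)$ whose negative part is at most $\eta\det G$ at every regular point. The implied constant depends only on $n$.*

**Proof:** All constants in this proof depend only on $n$. We use induction.

For $n=1$, the single entry is at least $1/R$ times its width at a regular point. Sharpen to order $\lceil RL\rceil$. By (3.1) the negative part is at most $\det G/(e^L-1)\le\eta\det G$.

Let $n\ge2$. A *choice* is a pair $(\bar G,t)$. Here $\bar G$ is obtained from $G$ by permuting rows and columns and changing signs of rows, in a way that preserves the determinant. The number $t$ has the form $2^{-i}W$ with $i\ge0$, and satisfies $t\ge\sigma/n$. There are $N=O(L)$ choices. Put $p=\bar G_{11}$, and call the choice *correct* at $\theta$ if
$$t/2<p=\max_{i,j}|\bar G_{ij}|\le t .$$
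At a regular point the largest modulus of an entry lies in $[\sigma/n,W]$. That entry can be moved to the corner and made positive, and the sign of the determinant can be restored in the second row. So some choice is correct at each regular point.

Put $\eta'=\eta/(2N)$. For each choice we construct a representation of $\det G$ of size $O(sRL^{n-1})$. Its negative part will be at most $2\eta'\det G$ at the regular points where the choice is correct. Merging the $N$ representations then proves the Proposition. Below, identities hold on all of $\Theta$, and inequalities are asserted at those points only.

*Step 1: elimination.* Sharpen the entries of $\bar G$ to order $W/t$. Their sizes become $O(sW/t)$ and their widths at most $2t$. Form the matrix of order $n-1$
$$G'_{ij}=p\,\bar G_{ij}-\bar G_{i1}\bar G_{1j},\qquad2\le i,j\le n .$$
Its entries have size $O(sW/t)$ and width at most $8t^2$. By Chiò's identity,
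$$F:=\det G'=p^{\,n-2}\det G .$$
The matrix $G'/p$ is a Schur complement, so its inverse is a submatrix of $\bar G^{-1}$. Hence $\sigma_{\min}(G')\ge p\sigma\ge t\sigma/(2n)$.

Apply the induction hypothesis to $G'$ with parameters $W'=8t^2$, $\sigma'=t\sigma/(2n)$ and $\eta'$. Here $R'=16nt/\sigma\ge1$ and $L'=O(L)$. We obtain a representation of $F$ with $F^-\le\eta'F$, of size
$$O\Big(s\,\frac Wt\cdot\frac t\sigma\cdot L^{n-1}\Big)=O(sRL^{n-1}).$$
If $n=2$, this is the required representation.

*Step 2: exact division by the pivot.* Let $n\ge3$. Take the original representation of $p$, for which $p\ge w/(nR)$. Sharpen it to order $\lceil\Lambda nRL\rceil$, where $\Lambda$ is a large constant. The result $(p^+,p^-)$ has size $O(sRL)$, and $\rho:=p^-/p^+\le e^{-\Lambda L}$. Since $p/p^+=1-\rho$, we have the identity
$$\det G=\frac F{(p^+)^{n-2}}+\rho\sum_{i=0}^{n-3}(1-\rho)^i\,\det G.\tag{3.2}$$

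Represent the first term by $F^\pm/(p^+)^{n-2}$. Its negative part is at most $\eta'(1-\rho)^{n-2}\det G\le\eta'\det G$.

In the second term, represent $1-\rho$ by the pair $(1,\rho)$, and $\det G$ by the Leibniz expansion in the original entries. That expansion has size $O(s)$. Its width is at most $n!\,W^n\le n!\,R^n\det G$, because $\det G\ge\sigma^n$. So the second term has width at most
$$e^{-\Lambda L}\,2^nn!\,R^n\det G .$$
Since $R\le e^L$, $1/\eta\le e^L$ and $N=O(L)$, this is at most $\eta'\det G$ when $\Lambda$ is large enough. Thus (3.2) gives a representation of size $O(sRL^{n-1})$ with negative part at most $2\eta'\det G$. $\square$

## 4. SAMPLING FROM THE LINEAR PROGRAM

### 4.1 Bases and perturbations.

To a $(K+2)\times(l+1)$ matrix
$$T=\begin{pmatrix}B&b\\ r&*\end{pmatrix}$$
associate the program: maximize $r\cdot\xi$ subject to $B\xi\le b$, $\xi\ge0$. The corner entry plays no role. Let $T(\theta)$ be the matrix in which $B$ has rows $(1,\dots,1),\theta_1,\dots,\theta_K$, $b=(1,0,\dots,0)^\top$, $r_j=2-\theta_{0j}$, and the corner is $0$.

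A *basis* consists of a set $I$ of rows of $B$, a set $J$ of columns with $|J|=|I|\ge1$, and a sign. Let $f_0$ be $\det B_{IJ}$ multiplied by that sign. When $f_0\ne0$, put $\xi_J=B_{IJ}^{-1}b_I$ and $\lambda_I=r_JB_{IJ}^{-1}$, with all other coordinates zero.

By Cramer's rule and Schur's formula, each of the quantities
$$\xi_j\ (j\in J),\qquad\lambda_i\ (i\in I),\qquad b_i-(B\xi)_i\ (i\notin I),\qquad(\lambda B)_j-r_j\ (j\notin J)$$
has the form $f/f_0$. Here $f$ is a minor of $T$, multiplied by a sign determined by the basis. These signed minors, together with $f_0$, form the *list* of the basis. The one belonging to $\xi_j$ is denoted $f_j$. Each member of the list is the determinant of a submatrix of order at most $K+2$, possibly with one row negated.

Call the basis *optimal* if $f_0>0$ and its whole list is nonnegative. In that case $\xi$ is optimal, by complementary slackness. Conversely, the simplex method shows that a program with a finite positive value has an optimal basis.

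Let $U$ have ones in its last column and zeros elsewhere. For $\delta\ge0$ and a matrix $E$ with entries in $[0,1]$, put
$$T_E(\theta)=T(\theta)+\delta(U+E).$$

**Lemma 4.1:** *Let LP($\theta$) be feasible and $0\le\delta\le1/10$. Then the program of $T_E(\theta)$ has a finite positive value. If $\xi$ is any optimal solution and $z=\xi/\sum_j\xi_j$, then $e(z,\theta)\le10\delta$.*

**Proof:** Write $v=v(\theta)$. If $z^*$ solves LP($\theta$), then $z^*/(1+\delta)$ is feasible for $T_E(\theta)$. So the value is at least $(2-v)/(1+\delta)\ge1/(1+\delta)$. The first constraint gives $\sum_j\xi_j\le1+2\delta$, so the value is finite. The objective coefficients are at most $3+\delta$, so an optimal $\xi$ has $\sum_j\xi_j\ge1/4$.

For $k\ge1$ we have $\theta_k\cdot\xi\le2\delta$, and hence $\theta_k\cdot z\le8\delta$. Finally,
$$2-\theta_0\cdot z\ \ge\ \frac{2-v}{(1+\delta)(1+2\delta)}-\delta\ \ge\ 2-v-10\delta .\qquad\square$$

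The next lemma is a discrete version of a standard argument of smoothed analysis [15]. Its proof is in the Appendix.

**Lemma 4.2:** *There are a finite set $\mathcal E$ of matrices with entries in $[0,1]$ and a constant $\sigma_0\in(0,1)$, depending only on $K$ and $l$, with the following property. For every $T$ and $\delta>0$ there is $E\in\mathcal E$ such that all square submatrices of $T+\delta E$ have $\sigma_{\min}\ge\sigma_0\delta$.*

Both samplers below select among $O(1)$ *candidates* $\kappa$. Each candidate has a positive function $\rho_\kappa$. It also has a probability vector $z^\kappa$, proportional to given positive functions on a set $J_\kappa$ and zero elsewhere. The sets $J_\kappa$ cover $\{1,\dots,l\}$. Apply Lemma 3.1(iii) to $F_j=\sum_{\kappa:\,j\in J_\kappa}z^\kappa_j/\rho_\kappa$. This gives a sampler with
$$z(\theta)=\frac{\sum_\kappa\rho_\kappa^{-1}z^\kappa}{\sum_\kappa\rho_\kappa^{-1}},\tag{4.1}$$
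whose size is at most a constant times the total size of the given functions.

### 4.2 A sampler with uniformly small error.

**Proposition 4.3:** *For $0<\delta\le1/10$ there is a sampler of size $O(\delta^{-1}\log^{K+2}(1/\delta))$ such that $e(z(\theta),\theta)=O(\delta)$, uniformly over all $\theta$ for which LP($\theta$) is feasible.*

**Proof:** A candidate is a matrix $E\in\mathcal E$ together with a basis. Its list is computed from $T_E(\theta)$, whose entries have representations of size and width $O(1)$. Represent each member $f$ of the list by Proposition 3.4, with $W=O(1)$, $\sigma=\sigma_0\delta$ and $\eta=\delta^2$. Put
$$\rho_\kappa=\sum_{f\text{ in the list}}f^-/f^+,\qquad z_j^\kappa\propto f_j^+\quad(j\in J),$$
and use (4.1). The size is as claimed.

Fix $\theta$ with LP($\theta$) feasible. Choose $E$ by applying Lemma 4.2 to $T(\theta)+\delta U$, and choose an optimal basis of $T_E(\theta)$. No minor vanishes, so its whole list is strictly positive. Thus $\theta$ is regular for every determinant in the list, and this candidate has $\rho_\kappa=O(\delta^2)$. Consequently the candidates with $\rho_\kappa\ge\delta$ have total weight $O(\delta)$ in (4.1).

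Now take any candidate with $\rho_\kappa<\delta$. Since the representations are exact, each member of its list satisfies $0<(1-\delta)f^+\le f\le f^+$. Its basis is therefore optimal for its own matrix $T_E(\theta)$. Moreover $z^\kappa$ is within $2\delta$, in $\ell_1$, of the normalized basic solution. Lemma 4.1 gives $e(z^\kappa,\theta)\le12\delta$. The result follows since $e$ is convex and at most 2. $\square$

### 4.3 A sampler for fixed coefficients.

At a fixed $\theta$ the nonzero minors are bounded away from zero. One can then recognize the vanishing minors instead of perturbing them.

**Proposition 4.4:** *Let $\omega(M)=o(M)$. For all large $M$ there is a sampler of size at most $M/2-l$, with exit law $z_M$, such that the following holds. If LP($\bar\theta$) is feasible and $\theta_{(M)}\in\Theta$ satisfies $\theta_{(M)}=\bar\theta+O(e^{-M})$, then*
$$e\big(z_M(\theta_{(M)}),\bar\theta\big)\le\tfrac12e^{-\omega(M)}\qquad\text{for all large }M .$$

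**Proof:** We may assume $\omega(M)\ge\sqrt M$. Put $\delta=(\omega(M)/M)^{1/2}$. Then $\delta\to0$ and $\delta M/\omega(M)\to\infty$.

A candidate is now a basis together with a nonempty set $J'\subset J$. Its list is computed from $T(\theta)$. Its *tests* are the polynomials

* $f_0-\delta$, and $f_j-\delta$ for $j\in J'$;
* $f+\delta$ for every $f$ in the list;
* $\delta-f_j$ for $j\in J\setminus J'$.

Represent the tests and the $f_j$ by direct expansion, with size and width $O(1)$, and sharpen them all to order $\nu$. Let $\rho_\kappa$ be the sum of $\tilde h^-/\tilde h^+$ over the tests $h$, and let $z^\kappa_j\propto\tilde f_j^+$ on $J'$. The sampler (4.1) has size $O(\nu)$, so we may take $\nu$ proportional to $M$.

Call a candidate *valid* if, at $\bar\theta$, its basis is optimal and $J'=\{j\in J:f_j>0\}$. By Lemma 4.1 with zero perturbation, a valid candidate exists, and the normalized basic solution of any valid candidate solves LP($\bar\theta$). From here on, constants may depend on $\bar\theta$ and on the sequence $\theta_{(M)}$.

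For large $M$, every nonzero minor of $T(\bar\theta)$ has modulus at least $4\delta$. Also, every minor changes by at most $\delta/2$ between $\bar\theta$ and $\theta_{(M)}$. So at $\theta_{(M)}$ an invalid candidate has a negative test, and hence $\rho_\kappa\ge1$. All tests of a valid candidate are at least $\delta/2$, so (3.1) gives $\rho_\kappa=O(e^{-\gamma\delta M})$ for some constant $\gamma>0$. The invalid candidates thus have total weight $O(e^{-\gamma\delta M})$.

For a valid candidate, the $f_j$ with $j\in J'$ stay bounded away from zero. By (3.1), $\tilde f_j^+(\theta_{(M)})$ differs from $f_j(\bar\theta)$ by a quantity exponentially small in $M$. Hence $z^\kappa$ is exponentially close to a solution of LP($\bar\theta$). The total error is $O(e^{-\gamma\delta M})=o(e^{-\omega(M)})$. $\square$

## 5. THE MEMORY BOUNDS

### 5.1 Upper bounds.

**Theorem 5.1:** *There is a constant $\Lambda$, depending only on $|\mathbf X|$, $|\mathbf A|$ and $K$, with the following property. For every $H\ge1$ and $0<\epsilon\le1/2$ there is a controller $u$ with at most*
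$$\Lambda\,\epsilon^{-1}\log^{K+2}(1/\epsilon)$$
*states such that $\Delta(u,P)\le\epsilon$ for every $P$ satisfying B1($H$) and B2. The same bounds on cost and constraints hold almost surely for the sample averages.*

**Proof:** Use Proposition 4.3 with $\delta$ a small constant multiple of $\epsilon$, so that the error is at most $\epsilon/2$. Run Algorithm 2.2 with $\beta=\epsilon/(12H)$, and apply Lemmas 2.1 and 2.3. $\square$

**Remark:** The bound $H$ enters the transition probabilities of the controller, but not its number of states. Suppose further that some policy meets all constraints with margin $\gamma\ge\epsilon$. Build the controller for the thresholds $V_k-\epsilon$. Mixing two vectors from Lemma 2.1 shows that the tightened program has value at most $C^*(P)+\epsilon/\gamma$. The original constraints then hold exactly, and the cost is at most $C^*(P)+\epsilon+\epsilon/\gamma$.

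**Theorem 5.2:** *Let $\omega(M)=o(M)$. There is a sequence of $M$-state controllers $u_M$ such that, for every communicating $P$ satisfying B2,*
$$\Delta(u_M,P)\le e^{-\omega(M)}\qquad\text{for all }M\ge M_0(P).$$

**Proof:** Run Algorithm 2.2 with the sampler of Proposition 4.4 and $\beta=e^{-M}$. For fixed $P$ we have $\theta^\beta=\theta^0+O(e^{-M})$. By Lemma 2.1, LP($\theta^0$) is feasible with value at most $C^*(P)$. Lemma 2.3 then bounds the loss by $\frac12e^{-\omega(M)}+O(e^{-M})$, with a constant depending on $P$. $\square$

### 5.2 Lower bounds.

Consider the following admission problem. Let $\mathbf X=\{0,\dots,K\}$, $\mathbf A=\{0,1\}$ and $V_k=V:=1/(4K)$. Let $P_{xay}=p_y$, where $p_1,\dots,p_K\in[V,2V]$ are unknown and $p_0=1-\sum_kp_k$. The costs are
$$d^k(x,a)=1\{x=k,\ a=1\},\qquad c(x,a)=1\{x\ge1,\ a=0\}+1\{x=0,\ a=1\}.$$
The optimal stationary policy takes action 1 in state $k\ge1$ with probability $V/p_k$, and $C^*=\sum_k(p_k-V)$. All these models satisfy B1($4K$) and B2. They also satisfy the recurrence, strict feasibility and uniqueness assumptions of [1]. Let $P^t$, $0\le t\le V$, be the model with $p_1=V+t$ and $p_2=\dots=p_K=V$.

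**Theorem 5.3:** *In this family, let $0<\epsilon\le1/(12K^2)$.*

*(i) An $M$-state controller with loss at most $\epsilon$ in every model has $M\ge\dfrac{\log2}{24K(K+1)\epsilon}$.*

*(ii) If $M$-state controllers $u_M$ satisfy $\Delta(u_M,P^t)\to0$ for every $t$, then for every $\gamma>0$ we have $\Delta(u_M,P^0)\ge e^{-\gamma M}$ for all large $M$.*

*(iii) A set of stationary policies that contains, for every model, a policy with loss at most $\epsilon$ has at least $(32K^2\epsilon)^{-K}$ members.*

**Proof:** We use the Markov chain tree theorem [10] in the following form. For a chain on $n$ states, each entry of the Cesàro limit matrix is a ratio of two sums over families of spanning forests. Each term is a product of fewer than $n$ transition probabilities, and the families depend only on which transitions have positive probability. So if every transition probability changes by a factor in $[e^{-h},e^h]$, the limit probabilities change by a factor of at most $e^{2nh}$.

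Under an $M$-state controller $u$, state and memory together form a chain on at most $(K+1)M$ states. Each of its transition probabilities is some $p_y$ times a number independent of $p$. Passing from $P^0$ to $P^t$ changes each $p_y$ by a factor in $[e^{-4Kt},e^{4Kt}]$.

Let $\psi(t)$ be the long-run expected frequency of state 1 with action 0 under $P^t$, from a fixed initial state. Since $C^*(P^0)=0$, we have $\psi(0)\le\Delta(u,P^0)$. The first constrained cost equals $V+t-\psi(t)$, so $\psi(t)\ge t-\Delta(u,P^t)$. Therefore
$$t-\Delta(u,P^t)\le e^{8K(K+1)Mt}\,\Delta(u,P^0).\tag{5.1}$$
Taking $t=3\epsilon$ gives (i). For (ii), fix $t\in(0,V]$ with $8K(K+1)t\le\gamma/2$. The left side of (5.1) tends to $t$, and the claim follows.

For (iii), let a stationary policy take action 1 in state $k$ with probability $q_k$. If its loss is at most $\epsilon$, then $p_kq_k\le V+\epsilon$ for each $k$, and $\sum_kp_kq_k\ge KV-\epsilon$. Hence $|p_kq_k-V|\le K\epsilon$ and $q_k\ge1/4$. So this policy serves only those $p$ that lie in a cube of side $8K\epsilon$. Such cubes must cover $[V,2V]^K$, and comparing volumes gives (iii). $\square$

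Part (iii) bounds the memory of any controller whose memory values name stationary policies, one of which is $\epsilon$-optimal for the true model. Thus, for $K\ge2$ and small $\epsilon$, the controller of Theorem 5.1 is $\epsilon$-optimal on this family although its memory is too small to name an $\epsilon$-optimal stationary policy.

### 5.3 The discontinuous example.

Take Example 4.1 of [1] with $b=1/4$, $\zeta$ unknown, and the costs shifted and scaled into $[0,1]$. The optimal cost is $1/4$ for $\zeta\ne1/2$ and $0$ for $\zeta=1/2$, which is why certainty equivalence can fail there. Uniformly random actions are feasible and give B1(2) for every $\zeta$. So a single controller from Theorem 5.1 has loss at most $\epsilon$ for all $\zeta$. This is consistent with the jump: near $\zeta=1/2$, the controller may fall well below the optimal cost while violating the constraints by at most $\epsilon$.

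**Remark:** We have not determined whether the logarithmic factor in Theorem 5.1 is necessary. The constant $\Lambda$ is very large, and the results concern long-run averages only. No claim is made about the length of the transient.

## APPENDIX

**Proof of Lemma 4.2:** By scaling we may take $\delta=1$. Let $Q$ be an integer larger than the number of pairs consisting of a square submatrix and one of its rows. Let $\mathcal E$ consist of all matrices with entries in $\{1/Q,2/Q,\dots,1\}$, and draw $E$ uniformly from $\mathcal E$.

Fix an $n\times n$ submatrix $Y$ of $T+E$ and a row $Y_i$. Condition on the other rows, and choose a unit vector $y$ orthogonal to them. Some coordinate satisfies $|y_j|\ge n^{-1/2}$. Condition also on the entries of $Y_i$ other than $Y_{ij}$. The $Q$ equally likely values of $Y_i\cdot y$ are then at least $1/(Q\sqrt n)$ apart, so at most one has modulus below $1/(2Q\sqrt n)$.

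Hence the distance $h_i$ from $Y_i$ to the span of the other rows is below $1/(2Q\sqrt n)$ with probability at most $1/Q$. By the choice of $Q$, some $E$ avoids all these events. For that $E$, every such $Y$ is invertible, and
$$\sigma_{\min}(Y)^{-2}\le\|Y^{-1}\|_F^2=\sum_ih_i^{-2}\le4Q^2n^2 .$$
Take $\sigma_0=1/(2Q(K+2))$. $\square$
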